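\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bTE}{\overline{TE}_{\pi}}
\newcommand{\hTE}{\widehat{TE}}

\title{Causal Feature Selection without Faithfulness:\\
the Exact Reach of Transfer Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy selection by transfer entropy is a standard way to look for the $k$ causes of a time series among $D$ features. Outside special models, its recovery guarantees assume some form of faithfulness, which feedback can destroy. We determine when the method works under an overlap condition alone. To each mechanism of the target we attach an integer, its \emph{synergy order} $\kappa$. Forward selection in blocks of $\kappa$ features, followed by backward elimination, returns exactly the causes from $O(\log D)$ steps of one trajectory, with arbitrary feedback and without stationarity or mixing. For noisy finite mechanisms with one feature lag, smaller blocks can fail even with exact transfer entropies, and we also find the optimal query exponent among all search strategies. Almost every continuous additive-noise mechanism has order one, so selection takes time $O(D\log D)$, while selection by squared error can need $\Omega(D^k)$ evaluations. A typical classifier with $2^{\alpha k}$ classes has order $(h_2^{-1}(1-\alpha)+o(1))k$, where $h_2$ is the binary entropy, and no statistical query algorithm improves on this exponent to first order.
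\end{abstract}

\section{Introduction}
A target time series is often driven by a few of the $D$ series recorded with it. Trying all sets of $k$ candidates takes about $D^k$ evaluations. In practice, features are therefore added one at a time according to their conditional \emph{transfer entropy}~\citep[TE,][]{schreiber}, and pruned afterwards.

\citet{bonetti} studied forward and backward selection of this kind (TEFS) and bounded the prediction error by the TE of the discarded features. Their analysis leaves open whether the selected features are the causes. Moreover, their finite-sample term decays as $n^{-\beta/(\beta+d)}$, with $\beta\le1$ and $d>D$, so it is small only when the sample size $n$ is exponential in $D$. Yet in their experiments forward selection finds the causes among $100$ features from $300$ time steps.

Some condition is needed, since the parity of two fair bits is independent of each bit. The usual condition is \emph{faithfulness}, a property of the joint law, defended on the ground that violating it requires finely tuned parameters~\citep{meek}. In a time series, however, the features can react to the target, and a feedback loop can do the tuning by itself~\citep{kennaway}. We therefore ask a question about the target's mechanism alone: \emph{for which mechanisms does TE find the causes, however the features evolve?}

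\paragraph{Contributions}
After reviewing earlier work in Section~\ref{sec:rel} and stating the model in Section~\ref{sec:pre}, we answer this question under an overlap condition.
\begin{itemize}
\item In Section~\ref{sec:order}, we define the synergy order $\kappa$ and prove a lower bound on TE that is uniform over dimensions, conditioning sets and feature dynamics. We also show that blocks smaller than $\kappa$ fail (Theorem~\ref{thm:fail}).
\item In Section~\ref{sec:finite}, we show that blocks of size $\kappa$ recover the causes from one trajectory of length $O(\log D)$ (Theorem~\ref{thm:main}). We then determine how many TE evaluations the best search strategy needs (Theorem~\ref{thm:search}).
\item In Section~\ref{sec:mech}, we compute $\kappa$. It equals one for almost every regression mechanism (Theorem~\ref{thm:reg}), which gives a provable advantage of TE over squared error. For typical classification mechanisms it is linear in $k$, with a matching lower bound for all statistical query algorithms (Theorem~\ref{thm:class}).
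\end{itemize}

\section{Related Works}\label{sec:rel}

\paragraph{Greedy Causal Selection}
TEFS extends the bounds of \citet{beraha} to time series. Forward selection followed by pruning underlies IAMB~\citep{iamb}, optimal causation entropy~\citep{sun} and multivariate TE inference~\citep{novelli}. Adding blocks of features is also an existing idea~\citep{margaritis}, and \citet{marx} and \citet{lee} justify such searches under relaxed forms of faithfulness. \citet{azadkia} obtain logarithmic sample size for independent data by assuming that every insufficient set can be improved by a fixed amount. These are assumptions on the joint law. We derive the required gap from the mechanism, and characterize when this is possible.

\paragraph{Guarantees without Faithfulness}
The closest results are those of \citet{bresler} for Ising models and \citet{hkm} for bounded-degree Markov random fields. They prove an information gap from the form of the model and bound the number of greedy steps by an entropy. We reuse the latter argument. For a fixed product distribution, \citet{arpe} characterize the success of a greedy method, and \citet{joshi} characterize query complexity, including the gain from nonlinear functions of the label. Smoothed analyses~\citep{kst,ck} perturb the feature distribution at random. Here the feature distribution is dependent, varies in time, and may adapt to the mechanism.

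\paragraph{Tools}
For binary targets our order is related, by a classical duality, to the weak degree of \citet{abfr}. The value $k/2$ for random Boolean functions is known in that setting~\citep{os}. Our extension to many classes and to statistical queries needs $r$-wise uniform laws on random supports, studied for fixed $r$ by \citet{austrin}. We construct them for $r$ linear in $k$ with the $\ell_1$ sampling technique of \citet{talagrand} and \citet{cohen}. The use of extreme responses in Theorem~\ref{thm:reg} has a precedent, for Gaussian features, in \citet{chen}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Time Series}
The features $X_i^t$, $i\in[D]$, and the target $Y_t$ take values in compact metric spaces $\X$ and $\Y$, such as finite sets, intervals or $[-\infty,\infty]$. Products carry the maximum metric. For lags $L\ge1$ and $M\ge0$, define the \emph{windows}
\[
W_0^t=(Y_{t-1},\dots,Y_{t-M}),\qquad W_i^t=(X_i^{t-1},\dots,X_i^{t-L}).
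\]
We write $W_A^t=(W_i^t)_{i\in A}$ and $W^t=(W_0^t,\dots,W_D^t)$, and we observe $(W^t,Y_t)$ for $t=1,\dots,n$. The filtration $\mathcal F_t$ contains all variables up to time $t$, observed or not.

\paragraph{Causal Model}
A \emph{mechanism} is a Markov kernel $P$ from $\Y^M\times(\X^L)^k$ to $\Y$ that is continuous in total variation (TV) and depends on each of its $k$ feature arguments. The distance between two mechanisms is the supremum of the TV distance over inputs. An \emph{environment} for $P$ consists of a dimension $D$, the positions $S\subseteq[D]$ of the $k$ parents, and any process satisfying
\begin{equation}\label{eq:mech}
\Pr(Y_t\in\cdot\mid\mathcal F_{t-1})=P(\cdot\mid W_0^t,W_S^t).
\end{equation}
Our only further assumption is \emph{overlap}. Fix probability measures $\lambda_0$ on $\Y^M$ and $\lambda$ on $\X^L$ with full support. We require, for some $\varepsilon\in(0,1]$, some integer $\ell\ge1$, all $t$ and all $i\in S$,
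\begin{equation}\label{eq:overlap}
\Pr(W_0^t\in\cdot\mid\mathcal F_{t-\ell})\ge\varepsilon\lambda_0,\qquad
\Pr\big(W_i^t\in\cdot\mid\mathcal F_{t-\ell},(W_j^t)_{0\le j\le D,\,j\ne i}\big)\ge\varepsilon\lambda .
\end{equation}
Overlap excludes, for instance, an exact copy of a parent, which no method could tell from the parent.

For $L=1$, overlap holds with $\ell=M+2$ whenever the coordinates are independent given the past and the conditional laws of the parents and of the target dominate fixed measures of full support. An example is an arbitrary uniformly bounded drift plus independent Gaussian noise. For $L>1$, it holds in fully observed networks with independent noises if the transition densities are bounded above and below and each parent has boundedly many children.

\paragraph{Information Theory}
Entropies are in nats. For disjoint $T,A\subseteq[D]$, the conditional TE is
\[
TE(T\mid A)=I(Y_t;W_T^t\mid W_0^t,W_A^t).
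\]
We call a law $\pi$ of a pair $(W,Y)$ \emph{admissible} for $P$ if it satisfies the one-step versions of \eqref{eq:mech} and \eqref{eq:overlap}:
\[
\pi(Y\in\cdot\mid W)=P(\cdot\mid W_0,W_S),\quad \pi(W_0\in\cdot)\ge\varepsilon\lambda_0,\quad
\pi(W_i\in\cdot\mid (W_j)_{j\ne i})\ge\varepsilon\lambda\quad(i\in S).
\]
Iterating the last inequality on rectangles gives, for $R\subseteq S$ and any event $F$ determined by the windows outside $R$,
\begin{equation}\label{eq:iterate}
\pi(W_R\in\cdot\,,F)\ge\varepsilon^{|R|}\,\pi(F)\,\lambda^{\otimes R}.
\end{equation}
To estimate TE, we partition $\Y$ into $Q$ Borel cells, and each of $\Y^M$ and $\X^L$ into at most $J$ Borel cells. The \emph{mesh} is the largest diameter of a cell, and finite spaces are split into singletons. Bars denote quantized variables. We write $\bTE$ for their TE under $\pi$, and $\hTE$ for their TE under the empirical law $\hat\pi$ of the data.

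\section{The Synergy Order of a Mechanism}\label{sec:order}
In this section, we define the order and relate it to the TE of the missing parents (Section~\ref{sec:gap}). We then present the algorithm and show when it fails (Section~\ref{sec:alg}). Proofs omitted from the main text are in Appendix~\ref{app:a}.

\subsection{Information Gap Bounds}\label{sec:gap}
Suppose that the parents in $B\subsetneq S$ have been found and those in $R=S\setminus B$ are missing. A \emph{context} is a value $b$ of $(W_0,W_B)$. A law $\mu$ of $W_R$ is \emph{positive} if $\mu\ge c\lambda^{\otimes R}$ for some $c>0$. It \emph{hides} a family $\mathcal T$ of subsets of $R$ in context $b$ if, when $W_R\sim\mu$ and $Y\sim P(\cdot\mid b,W_R)$, the target $Y$ is independent of $W_T$ for each $T\in\mathcal T$.

\begin{definition}
A set $B\subsetneq S$ is an \emph{$r$-trap} if, in every context, some positive law hides all subsets of $R$ of size at most $r$. The \emph{synergy order} $\kappa(P)$ is the least $r\ge1$ for which there is no $r$-trap.
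\end{definition}

The order depends only on $P$ and $\lambda$, and for finite $\X$ only on $P$. If $|R|\le r$, then $B$ is not an $r$-trap. Indeed, $P(\cdot\mid b,\cdot)$ is nonconstant for some $b$, and then, by continuity, $Y$ depends on $W_R$ under every positive law. In particular, $\kappa\le k$.

\begin{theorem}\label{thm:gap}
Let $B\subsetneq S$, and suppose that in some context no positive law hides $\mathcal T$. There are $\gamma,\theta>0$, independent of $D$, with the following property. For all partitions of mesh at most $\theta$, every law $\pi$ admissible for a mechanism within distance $\theta$ of $P$, and every $A\subseteq[D]$ with $A\cap S=B$,
\[
\max_{T\in\mathcal T}\bTE(T\mid A)\ge\gamma .
\]
\end{theorem}

Thus no number of wrongly selected features can push the information in the missing parents below $\gamma$.

\begin{proof}
Fix such a context $b$. The set $\mathcal K$ of laws $\mu\ge\varepsilon^k\lambda^{\otimes R}$ is weakly compact. For each $\mu\in\mathcal K$ there are $T\in\mathcal T$ and continuous $[-1,1]$-valued functions $\phi,\psi$ with $\mathrm{Cov}(\phi(W_T),\psi(Y))\ne0$ in context $b$. This covariance is weakly continuous in $\mu$, because $P$ is continuous. Hence there are $c>0$ and a finite list of triples $(T,\phi,\psi)$ such that, for every $\mu\in\mathcal K$, some listed covariance has absolute value at least $c$.

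Choose $\delta>0$ so that moving the context from $b$ by at most $2\delta$ changes $P$ by at most $c/40$ in TV, uniformly in $w_R$. Choose $\theta\le\min(\delta,c/40)$ so that each listed function varies by at most $c/20$ on sets of diameter at most $\theta$.

Let $z$ be a value of $(\bar W_0,\bar W_A)$, of positive probability, whose $(W_0,W_B)$-cell meets the ball $U$ of radius $\delta$ about $b$. By \eqref{eq:iterate}, the law $\mu_z$ of $W_R$ given $z$ belongs to $\mathcal K$. The law of $(W_R,Y)$ given $z$ is within $c/20$ in TV of the law generated by $\mu_z$ and $P(\cdot\mid b,\cdot)$. Passing from one to the other changes a listed covariance by at most $6c/20$. Replacing $\phi$ and $\psi$ by their values at one point of each cell changes it by at most $4c/20$ more.

So, given $z$, some $[-1,1]$-valued functions of $\bar W_T$ and of $\bar Y$ have covariance at least $c/2$ in absolute value. Pinsker's inequality gives $\sum_{T\in\mathcal T}I(\bar Y;\bar W_T\mid z)\ge c^2/8$. By admissibility and \eqref{eq:iterate}, these values of $z$ have total probability at least $p=\varepsilon^k(\lambda_0\otimes\lambda^{\otimes B})(U)>0$. Take $\gamma=2^{-k}pc^2/8$.
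\end{proof}

The gap does not shrink when the partitions are refined. We can therefore make the spurious TE created by quantization smaller than the gap.

\begin{lemma}\label{lem:null}
Fix a compact set $\mathcal P$ of mechanisms, a partition of $\Y$ and $\gamma>0$. If the window partitions are fine enough, then $\bTE(T\mid A)\le\gamma/4$ for every $\pi$ admissible for a member of $\mathcal P$, every $A\supseteq S$ and every $T$.
\end{lemma}
\begin{proof}
We have $\bTE(T\mid A)\le H(\bar Y\mid\bar W_0,\bar W_A)-H(\bar Y\mid W)$. The two conditional laws of $\bar Y$ differ in TV by at most the oscillation of the mechanism on a cell. This tends to zero with the mesh, uniformly over $\mathcal P$, because a compact family is equicontinuous. Entropy is uniformly continuous on the laws on $Q$ points.
\end{proof}

\subsection{Algorithm}\label{sec:alg}
Algorithm~\ref{alg} adds blocks of at most $r$ features and then prunes. For $r=1$, its two phases make the same greedy choices as Forward and Backward TEFS. It stops on a threshold for each step, in place of their cumulative budgets.

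\begin{algorithm}[ht]
\caption{Block TEFS}\label{alg}
\begin{algorithmic}[1]
\Require data, partitions, block size $r$, threshold $\tau\ge0$
\State $A\gets\emptyset$
\While{some $T\subseteq[D]\setminus A$ with $|T|\le r$ has $\hTE(T\mid A)>\tau$}
\State add to $A$ such a $T$ with the largest $\hTE(T\mid A)$, preferring smaller sets in ties
\EndWhile
\While{some $i\in A$ has $\hTE(i\mid A\setminus i)\le\tau$}
\State remove from $A$ the $i$ with the smallest $\hTE(i\mid A\setminus i)$
\EndWhile
\State \Return $A$
\end{algorithmic}
\end{algorithm}

We call a mechanism \emph{finite and noisy} if $\X$ and $\Y$ are finite and all probabilities $P(y\mid w)$ are positive. The existence of a trap does not by itself imply failure, since a greedy path might avoid it. The next result shows that an environment can steer the algorithm into the trap.

\begin{theorem}\label{thm:fail}
Let $P$ be finite and noisy, $L=1$ and $r<\kappa(P)$. There are $\varepsilon,c>0$ and, for every $D\ge k$, a stationary environment with overlap $\varepsilon$ in which Algorithm~\ref{alg} misses a parent, even with exact TE and for every $\tau\ge0$. Its output satisfies $TE([D]\setminus A\mid A)\ge c$.
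\end{theorem}

\section{Single-Trajectory Estimation and Finite-Sample Analysis}\label{sec:finite}

\paragraph{TE Estimation}
Concentration of plug-in TE has been established under conditions such as coupling from the past and mixing~\citep{santana}. In our model the empirical law need not converge at all. We compare it instead with the random law
\[
\pi=\frac1n\sum_{t=1}^n\Pr\big((W^t,Y_t)\in\cdot\mid\mathcal F_{t-\ell}\big).
\]
This suffices because Theorem~\ref{thm:gap} holds for all admissible laws at once.

\begin{lemma}\label{lem:conc}
The law $\pi$ is almost surely admissible. Let $u,\eta\in(0,1)$, let $m\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:n}
n\ge\frac{\ell}{2u^2}\Big(QJ^{m+1}+m\log(D+1)+\log\frac1\eta\Big).
\end{equation}
Then, with probability at least $1-\eta$, all $T,A$ with $|T\cup A|\le m$ satisfy
\[
|\hTE(T\mid A)-\bTE(T\mid A)|\le2\omega(u),\qquad
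\omega(u)=2u\log Q+(1+u)\log(1+u)-u\log u .
\]
\end{lemma}

\paragraph{Finite-Sample Bound}
We can now state the recovery guarantee.

\begin{theorem}\label{thm:main}
Let $\mathcal P$ be a compact set of mechanisms of order at most $r$. There are partitions, a threshold $\tau$ and a constant $C$, depending only on $(\mathcal P,r,\varepsilon,\ell,\lambda_0,\lambda)$, such that the following holds. For every $P\in\mathcal P$, every environment satisfying \eqref{eq:overlap} and every $\eta\in(0,1/2]$, if
\[
n\ge C\log(D/\eta),
\]
then Algorithm~\ref{alg} returns exactly $S$ with probability at least $1-\eta$. It makes at most $CD^r$ evaluations of TE, each on at most $C$ features, and runs in time $O(nD^r)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:gap} to every $P\in\mathcal P$ and every $B\subsetneq S$, with $\mathcal T$ the subsets of $S\setminus B$ of size at most $r$. A finite subcover of $\mathcal P$ gives a common gap $\gamma\le1$ and a common mesh bound. Fix a partition of $\Y$ within that bound. Then fix window partitions within that bound that also satisfy Lemma~\ref{lem:null}. Set $\tau=\gamma/2$.

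Each forward step lowers the empirical entropy $H(\bar Y\mid\bar W_0,\bar W_A)\in[0,\log Q]$ by more than $\tau$. There are therefore at most $2\log Q/\gamma$ such steps, and every evaluation involves at most $m=r\lceil1+2\log Q/\gamma\rceil$ features. This proves the claims on cost. By Lemma~\ref{lem:conc}, with $u$ such that $2\omega(u)\le\gamma/8$, all estimates are within $\gamma/8$ of $\bTE$ with probability at least $1-\eta$.

On this event, while $S\not\subseteq A$, some block has estimate at least $7\gamma/8>\tau$. The forward phase thus ends with $A\supseteq S$. For any $A\supseteq S$ of size at most $m$, a parent $i$ has $\hTE(i\mid A\setminus i)\ge7\gamma/8$, by Theorem~\ref{thm:gap} with $B=S\setminus i$. A non-parent has estimate at most $3\gamma/8$, by Lemma~\ref{lem:null}. The backward phase therefore removes exactly the non-parents.
\end{proof}

For finite noisy mechanisms with $L=1$, Theorems~\ref{thm:fail} and~\ref{thm:main} form a dichotomy. If $r\ge\kappa$, logarithmically many samples suffice in every environment with overlap. If $r<\kappa$, exact TE does not suffice in some such environment.

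When $S$ is recovered, the discarded TE is zero by \eqref{eq:mech}, so the bounds of \citet[Theorems 1 and 2]{bonetti} reduce to the irreducible errors. For finite $\Y$, the order $\log D$ is optimal by Fano's inequality: with i.i.d.\ features, the data carry at most $(n+M)\log|\Y|$ nats about $S$.

\begin{remark}[About the constants]
In \eqref{eq:n} one can take $u$ of order $\gamma/\log(Q/\gamma)$. The coefficient of $\log D$ is then polynomial in $1/\gamma$, while the additive term $QJ^{m+1}$ is exponential in $1/\gamma$. The gap comes from compactness and can be very small. Our bounds describe the dependence on $D$ and are not practical sample sizes.
\end{remark}

\paragraph{Other Search Strategies}
Floating or beam search can also drop a known parent from the conditioning set. The following variant of the order shows that this is the only way to improve the exponent. For a finite mechanism, call $B\subsetneq S$ a \emph{deep $r$-trap} if, for every $w_0$, some positive law of $W_S$ makes $Y\sim P(\cdot\mid w_0,W_S)$ satisfy
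\[
I(Y;W_T\mid W_{B'})=0\quad\text{for all }B'\subseteq B\text{ and all }T\subseteq S\setminus B\text{ with }|T|\le r .
\]
Let $\kappa^*(P)$ be the least $r\ge1$ with no deep $r$-trap. Taking $B'=B$ shows that deep traps are traps, so $\kappa^*\le\kappa$.

\begin{theorem}\label{thm:search}
Let $P$ be finite and noisy, with $L=1$.
\begin{itemize}
\item[(a)] A branching version of Algorithm~\ref{alg} has all the guarantees of Theorem~\ref{thm:main} for $P$, with $r=\kappa^*$.
\item[(b)] There is $\varepsilon>0$ for which the following holds. Suppose that an adaptive randomized algorithm sees only exact values $TE(T\mid A)$ with $|T\cup A|\le s$, and returns $S$ with probability at least $2/3$ in every stationary environment with overlap $\varepsilon$. Then it needs $\Omega((D/s)^{\kappa^*})$ queries.
\end{itemize}
\end{theorem}

\section{Regression and Classification Mechanisms}\label{sec:mech}
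In this section, we compute the order for real-valued targets (Section~\ref{sec:reg}) and for discrete targets (Section~\ref{sec:cla}).

\subsection{Regression}\label{sec:reg}
Let $Y_t=f(W_0^t,W_S^t)+\xi_t$, where $f$ is real-valued and continuous, and $\xi_t$ is independent of $\mathcal F_{t-1}$ with any fixed density. Translation is continuous in $L^1$, so this kernel is continuous in TV. Unbounded variables are treated as elements of $[-\infty,\infty]$. For example, $f$ may be any continuous function on a closed cube applied to the hyperbolic tangents of its inputs.

\begin{theorem}\label{thm:reg}
Suppose that, for some $w_0$, the set $Z$ of maximizers of $f(w_0,\cdot)$ has projections $Z_i\ne\X^L$ for all $i\in S$. Then $\kappa=1$.

Moreover, fix any continuous $f$ and any nonconstant continuous $\iota:\X^L\to\R$. The hypothesis holds for $f+\sum_{i\in S}a_i\iota(w_i)$ for Lebesgue-almost every $a\in\R^k$.
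\end{theorem}
\begin{proof}
Fix $B\subsetneq S$, any $i\in S\setminus B$ and $w^*\in Z$. Take the context $b=(w_0,w_B^*)$ and let $f^*=f(w_0,w^*)$. Since $Z_i$ is closed, it misses a closed ball $E$ of positive radius. By compactness, $f(w_0,w)\le f^*-\delta$ whenever $w_i\in E$, for some $\delta>0$.

Under any positive law, the events $\{W_i\in E\}$ and $\{F>f^*-\delta\}$, where $F=f(b,W_R)$, both have positive probability. They are disjoint, so conditioning on $W_i\in E$ changes the law of $F$. Both laws have compact support. Their characteristic functions are therefore entire and cannot agree on an interval. The characteristic function of $\xi_t$ is nonzero near zero, so the conditioning also changes the law of $Y$. Thus no positive law hides $\{\{i\}\}$ in context $b$, and $\kappa=1$.

For the second claim, the function $a\mapsto\max_w\{f(w_0,w)+\sum_ia_i\iota(w_i)\}$ is finite and convex, hence differentiable almost everywhere. Each maximizer gives a subgradient $(\iota(w_i))_{i\in S}$. At a point of differentiability, $\iota$ is therefore constant on each $Z_i$, and $Z_i\ne\X^L$.
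\end{proof}

The exceptional null set does not depend on the environment, so the features may adapt to $f$ in any way compatible with overlap. The proof also applies to each missing parent separately. By Theorem~\ref{thm:gap}, it gives $\bTE(i\mid A)\ge\gamma$ for \emph{every} parent $i$ and \emph{every} $A\not\ni i$. This is a strong form of adjacency faithfulness, obtained here as a conclusion.

\begin{corollary}
Consider a network $X_j^t=f_j(X_j^{t-1},X_{S_j}^{t-1})+\xi_j^t$, $j\in[D]$, with independent standard Gaussian noises and $|S_j|=k$. Let all $f_j$ belong to a fixed family, compact in the supremum norm, whose members satisfy the hypothesis of Theorem~\ref{thm:reg}. From any initial state, the entire causal graph is recovered with probability at least $1-1/D$ from $O(\log D)$ steps, in time $O(D^2\log D)$.
\end{corollary}
\begin{proof}
The drifts are uniformly bounded, so \eqref{eq:overlap} holds after the first few steps. Apply Theorem~\ref{thm:main} to each node, with $r=1$ and $\eta=D^{-2}$.
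\end{proof}

The next result gives a reason to select by TE even when the goal is only a small mean squared error (MSE).

\begin{proposition}\label{prop:mse}
Let $\X=\{\pm1\}$, $L=1$, $M=0$, and let the noise be centred with finite variance. There is a nonempty open set of functions $f$ with $\kappa=1$ and the following property. An algorithm that sees only the ideal MSE of sets of at most $s$ features needs $\Omega((D/s)^k)$ queries to find $S$ with probability $2/3$, already in i.i.d.\ environments with constant overlap.
\end{proposition}
\begin{proof}
Take the functions with a unique maximizer and with $f(x)\prod_ix_i>0$ for all $x$. Theorem~\ref{thm:reg} applies to them. Draw $X_S$ from $\mu\propto1/|f|$ and the other features as independent fair signs. Then $\mu f\propto\prod_ix_i$, so $\E[Y\mid W_A]=0$ unless $A\supseteq S$. All other sets have the same ideal MSE, and the counting argument for Theorem~\ref{thm:search}(b) applies with $B=\emptyset$ and exponent $k$.
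\end{proof}

\subsection{Classification}\label{sec:cla}
For a binary target, the order has a geometric description. Write $f_b=P(1\mid b,\cdot)$, and let $V_r$ be the span of the functions of at most $r$ of the missing windows.

\begin{proposition}
Let $\Y=\{0,1\}$.
\begin{itemize}
\item[(a)] For finite $\X$, we have $\kappa\le r$ if and only if every $B\subsetneq S$ has a context $b$ with this property: for every $c\in[0,1]$, some $\phi\in V_r$ makes $(f_b-c)\phi$ nonnegative and not identically zero.
\item[(b)] For any $\X$, if $P(1\mid w)=\Lambda\big(\sum_{|T|\le r}u_T(w_0,w_T)\big)$ with $\Lambda$ nondecreasing and the $u_T$ continuous, then $\kappa\le r$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) A law $\mu$ hides all sets of size at most $r$ exactly when it is orthogonal to the space $(f_b-c)V_r$ for some $c\in[0,1]$. By Stiemke's lemma, a subspace is orthogonal to a strictly positive vector if and only if it contains no nonzero nonnegative vector.

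(b) Take a context in which $f_b$ is nonconstant, and let $u=\sum_Tu_T$. As in \citet{kalai}, monotonicity gives
$\mathrm{Cov}(Y,u)=\frac12\E[(\Lambda(u)-\Lambda(u'))(u-u')]>0$
under every positive law, where $u'$ is an independent copy of $u$. Hence $Y$ is correlated with some $u_T$.
\end{proof}

Logistic, probit and noisy-OR mechanisms thus have order one. Unlike in regression, perturbation need not reduce the order. On $\{\pm1\}^k$, every $f=P(1\mid\cdot)$ with $(f-\frac12)\prod_ix_i>0$ has order $k$, as the law $\mu\propto1/|f-\frac12|$ shows.

We next determine the typical order. Let $\X=\{\pm1\}$, $L=1$ and $M=0$. Draw a labelling $g:\{\pm1\}^k\to[Q]$ uniformly at random. The target equals $g(W_S^t)$ with probability $1-\nu$ and is uniform on $[Q]$ otherwise, where $0\le\nu<1$. A \emph{statistical query} of tolerance $\sigma$ returns $\E[q(W,Y)]$ to within $\sigma$, for an arbitrary $[-1,1]$-valued function $q$ of all features and the target~\citep{kearns}.

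\begin{theorem}\label{thm:class}
Let $Q=Q(k)\ge2$ satisfy $(\log_2Q)/k\to\alpha\in[0,1)$. Let $\rho\in(0,1/2]$ solve $h_2(\rho)=1-\alpha$, where $h_2$ is the binary entropy in bits. There are integers $r_-=(\rho-o(1))k$ such that, with probability tending to one over $g$ as $k\to\infty$:
\begin{itemize}
\item[(a)] $r_-<\kappa\le(\rho+o(1))k$;
\item[(b)] for every $D>k$, an algorithm that finds $S$ with probability at least $2/3$ in all i.i.d.\ environments with $\lambda$ uniform and $\varepsilon=2/3$ needs at least
\[
\frac{\sigma^2}{12Q}\Big(\frac Dk\Big)^{r_-+1}
\]
statistical queries of tolerance $\sigma$, even if it knows $g$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:b}. Algorithm~\ref{alg} needs only $O(D^\kappa)$ cell probabilities, to an accuracy independent of $D$. For almost all labellings, its exponent is therefore asymptotically optimal among all statistical query algorithms of constant tolerance. For a fixed number of classes, this exponent is $(\frac12+o(1))k$.

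\begin{remark}[About feedback]
Under uniform features, random Boolean labellings are easy to learn~\citep{mos}. The hard law in Theorem~\ref{thm:class} depends on $g$, but feedback can produce it without knowing $g$. Let a controller record the most frequent label seen after each value of $X_S$. It draws the next value from the hard law of its current table, or uniformly if that table has none. Overlap holds, so every value recurs infinitely often, and almost surely the table equals $g$ from some time on. One fixed controller thus drives almost every mechanism into its hard regime.
\end{remark}

\section{Conclusions and Future Developments}
Under overlap, one integer attached to the target's mechanism governs whether greedy TE selection finds the causes in every environment. It equals one for almost all additive-noise mechanisms, and it is proportional to the number of parents for typical classifiers.

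Three limits remain. The converse results concern finite alphabets with one feature lag. The complexity lower bounds hold in query models, and the statistical query bound covers typical mechanisms rather than each one. Finally, the gap $\gamma$ is not explicit, and useful estimates of it for specific model classes would turn the guarantees into practical sample sizes.

\begin{thebibliography}{99}\small
\bibitem[Arpe and Reischuk(2007)]{arpe} J. Arpe, R. Reischuk. When does greedy learning of relevant attributes succeed? \emph{COCOON}, 2007.
\bibitem[Aspnes et al.(1994)]{abfr} J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 1994.
\bibitem[Austrin and H{\aa}stad(2011)]{austrin} P. Austrin, J. H{\aa}stad. Randomly supported independence and resistance. \emph{SIAM J. Comput.}, 2011.
\bibitem[Azadkia and Chatterjee(2021)]{azadkia} M. Azadkia, S. Chatterjee. A simple measure of conditional dependence. \emph{Ann. Statist.}, 2021.
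\bibitem[Beraha et al.(2019)]{beraha} M. Beraha, A. M. Metelli, M. Papini, A. Tirinzoni, M. Restelli. Feature selection via mutual information: new theoretical insights. \emph{IJCNN}, 2019.
\bibitem[Blum et al.(1994)]{blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[Bonetti et al.(2023)]{bonetti} P. Bonetti, A. M. Metelli, M. Restelli. Causal feature selection via transfer entropy. arXiv:2310.11059.
\bibitem[Bresler(2015)]{bresler} G. Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.
\bibitem[Chandrasekaran and Klivans(2025)]{ck} G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. arXiv:2506.00764.
\bibitem[Chen and Meka(2020)]{chen} S. Chen, R. Meka. Learning polynomials in few relevant dimensions. \emph{COLT}, 2020.
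\bibitem[Cohen and Peng(2015)]{cohen} M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{STOC}, 2015.
\bibitem[Hamilton et al.(2017)]{hkm} L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{NeurIPS}, 2017.
\bibitem[Joshi et al.(2024)]{joshi} N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. \emph{NeurIPS}, 2024.
\bibitem[Kalai(2004)]{kalai} A. Kalai. Learning monotonic linear functions. \emph{COLT}, 2004.
\bibitem[Kalai et al.(2009)]{kst} A. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. \emph{FOCS}, 2009.
\bibitem[Kearns(1998)]{kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem[Kennaway(2015)]{kennaway} R. Kennaway. When causation does not imply correlation: robust violations of the Faithfulness axiom. arXiv:1505.03118.
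\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lee et al.(2026)]{lee} L. K. Lee, R. Krishnamoorthy, N. Piatkowski. High-order Markov blanket discovery via a $k$-order relaxation of the faithfulness assumption. arXiv:2607.26357.
\bibitem[Margaritis(2009)]{margaritis} D. Margaritis. Toward provably correct feature selection in arbitrary domains. \emph{NeurIPS}, 2009.
\bibitem[Marx et al.(2021)]{marx} A. Marx, A. Gretton, J. M. Mooij. A weaker faithfulness assumption based on triple interactions. \emph{UAI}, 2021.
\bibitem[Meek(1995)]{meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. \emph{UAI}, 1995.
\bibitem[Mossel et al.(2004)]{mos} E. Mossel, R. O'Donnell, R. Servedio. Learning functions of $k$ relevant variables. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem[Novelli et al.(2019)]{novelli} L. Novelli, P. Wollstadt, P. Mediano, M. Wibral, J. T. Lizier. Large-scale directed network inference with multivariate transfer entropy and hierarchical statistical testing. \emph{Network Neuroscience}, 2019.
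\bibitem[O'Donnell and Servedio(2008)]{os} R. O'Donnell, R. Servedio. Extremal properties of polynomial threshold functions. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Santana and Ferreira(2026)]{santana} J. O. Santana, R. F. Ferreira. Concentration of empirical entropy and transfer entropy for non-regular chains with unbounded memory. arXiv:2609.32713.
\bibitem[Schreiber(2000)]{schreiber} T. Schreiber. Measuring information transfer. \emph{Phys. Rev. Lett.}, 2000.
\bibitem[Sun et al.(2015)]{sun} J. Sun, D. Taylor, E. M. Bollt. Causal network inference by optimal causation entropy. \emph{SIAM J. Appl. Dyn. Syst.}, 2015.
\bibitem[Talagrand(1990)]{talagrand} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. AMS}, 1990.
\bibitem[Tsamardinos et al.(2003)]{iamb} I. Tsamardinos, C. Aliferis, A. Statnikov. Algorithms for large scale Markov blanket discovery. \emph{FLAIRS}, 2003.
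\bibitem[Winter(2016)]{winter} A. Winter. Tight uniform continuity bounds for quantum entropies. \emph{Comm. Math. Phys.}, 2016.
\end{thebibliography}

\appendix

\section{Selection and estimation: additional proofs}\label{app:a}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $B$ be an $r$-trap and $R=S\setminus B$. For each context $(w_0,a)$, fix a positive law $\mu_{w_0,a}$ that hides all sets of size at most $r$. Number the values $a\in\X^B$ by distinct integers $e(a)\ge0$, and let $\zeta>0$ be small.

After $Y_{t-1}$ is drawn, the environment sets $X_B^{t-1}=a$ with probability proportional to $\zeta^{e(a)}$. It then draws $X_R^{t-1}\sim\mu_{W_0^t,a}$, and draws the non-parents independently and uniformly. The target is a Markov chain of order $M$ with positive transitions, and we take its stationary version. Overlap holds with $\ell=M+2$ and some $\varepsilon>0$ independent of $D$.

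We claim that, for small $\zeta$, all $A\subseteq B$ and all $T\subseteq R$ with $|T|\le r$ satisfy
\begin{equation}\label{eq:steer}
TE(T\mid A)\le\tfrac12\max_{i\in B\setminus A}TE(i\mid A),
\end{equation}
where an empty maximum is zero. Implied constants below do not depend on $\zeta$.

Condition on a value of $(W_0,W_A)$. For each compatible $a$, let $c_a$ be the law of $Y$ given $W_B=a$. By the choice of $\mu_{w_0,a}$, this is also the law of $Y$ given $W_B=a$ and any value of $W_T$. If all $c_a$ coincide, then $I(Y;W_T)=0$.

Otherwise, let $a^0$ be the most probable value. Let $a^1$ be the most probable value with $c_{a^1}\ne c_{a^0}$, and let $u$ be its conditional probability. The other values with $c_a\ne c_{a^0}$ have total probability $O(\zeta u)$. The laws $\mu_{w_0,a}$ are bounded below, so the law of $Y$ given any value of $W_T$ is $c_{a^0}+O(u)$. Since $c_{a^0}$ is strictly positive,
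\[
I(Y;W_T)\le\max_z\mathrm{KL}\big(\mathrm{Law}(Y\mid W_T=z)\,\|\,c_{a^0}\big)=O(u^2).
\]
Now choose $i\in B\setminus A$ with $a_i^1\ne a_i^0$. The event $E=\{W_i=a_i^1\}$ excludes $a^0$, so its probability is $v=O(\zeta)$. Therefore
\[
\mathrm{Law}(Y\mid E)-\mathrm{Law}(Y)=\frac uv\big(c_{a^1}-c_{a^0}+O(\zeta)\big).
\]
Pinsker's inequality gives $I(Y;W_i)=\Omega(v(u/v)^2)=\Omega(u^2/\zeta)$. In both cases, $I(Y;W_T)\le O(\zeta)\sum_{i\in B\setminus A}I(Y;W_i)$. Averaging over $(W_0,W_A)$ proves \eqref{eq:steer}.

Suppose that $A\subseteq B$ and the algorithm adds a block $T$. Non-parents contribute nothing, so the tie rule gives $T\subseteq S$. Put $T_B=T\cap B$ and $T_R=T\cap R$, and assume $T_R\ne\emptyset$. By the chain rule,
\[
TE(T\mid A)=TE(T_B\mid A)+TE(T_R\mid A\cup T_B).
\]
If the last term is zero, the tie rule prefers $T_B$. If it is positive, \eqref{eq:steer} gives an $i\in B$ for which $T_B\cup\{i\}$ has strictly larger TE and size at most $r$. Both cases contradict the choice of $T$.

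Hence $A\subseteq B$ throughout. The discarded TE is at least $TE(R\mid B)$, which does not depend on $D$. It is positive because the law of $(W_0,W_S)$ has full support and $P$ depends on $W_R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Admissibility consists of the relations
\begin{gather*}
\pi(W\in E,Y\in F)=\int_EP(F\mid w_0,w_S)\,\pi(dw),\qquad \pi(W_0\in E)\ge\varepsilon\lambda_0(E),\\
\pi(W_i\in E,(W_j)_{j\ne i}\in F)\ge\varepsilon\lambda(E)\,\pi((W_j)_{j\ne i}\in F),
\end{gather*}
for $E,F$ in countable generating algebras. Each term in the definition of $\pi$ satisfies them almost surely, by \eqref{eq:mech}, \eqref{eq:overlap} and the tower property. They are linear in $\pi$, so the average satisfies them too.

For a fixed event $G$, let $d_t=\mathbf 1_G(W^t,Y_t)-\Pr((W^t,Y_t)\in G\mid\mathcal F_{t-\ell})$. Along each residue class of $t$ modulo $\ell$, these are martingale differences with conditional range of length one. H\"older's inequality over the classes and Hoeffding's lemma give $\E\exp(s\sum_td_t)\le\exp(s^2\ell n/8)$. Hence
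\[
\Pr\big(\hat\pi(G)-\pi(G)>u\big)\le\exp(-2nu^2/\ell).
\]
There are at most $(D+1)^m$ sets $U$ of at most $m$ features, and at most $2^{QJ^{m+1}}$ events determined by each $(\bar Y,\bar W_0,\bar W_U)$. By \eqref{eq:n} and a union bound, with probability at least $1-\eta$ all these marginals of $\hat\pi$ and $\pi$ are within $u$ in TV.

If two joint laws of $(\bar Y,Z)$ are within $u$ in TV and $\bar Y$ takes $Q$ values, their conditional entropies $H(\bar Y\mid Z)$ differ by at most $\omega(u)$~\citep[Lemma 2]{winter}. Each TE is a difference of two such entropies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
(a) Let $r=\kappa^*$ and $B\subsetneq S$. For some $w_0$, the sum $\sum_{B',T}I(Y;W_T\mid W_{B'})$ over the pairs in the definition of a deep trap is positive for every positive law of $W_S$. By continuity, it has a positive minimum over the laws dominating $\varepsilon^k\lambda^{\otimes S}$.

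Let $\pi$ be admissible and $A\cap S=\emptyset$. By \eqref{eq:iterate}, the law of $W_S$ given $(W_0,W_A)$ is of this kind, and $\pi(W_0=w_0)\ge\varepsilon\lambda_0(w_0)$. Thus
\begin{equation}\label{eq:deep}
\max_{B'\subseteq B,\ T\subseteq S\setminus B,\ |T|\le r}\bTE(T\mid A\cup B')\ge\gamma
\end{equation}
for some $\gamma>0$ independent of $D$, $\pi$, $A$ and $B$. No set $S\setminus i$ is a $1$-trap, so we may decrease $\gamma$ until Theorem~\ref{thm:gap} also holds for these sets. Put $\tau=\gamma/2$.

For any $B\subseteq[D]$ with $|B|<k$, define $\mathrm{Grow}(B)$ as follows. Start from $A=\emptyset$. While some $B'\subseteq B$ and some $T\subseteq[D]\setminus(A\cup B)$ with $|T|\le r$ have $\hTE(T\mid A\cup B')>\tau$, add $T$ to $A$. Then return $A$. Each step lowers the empirical value of $\sum_{B'\subseteq B}H(Y\mid W_0,W_{A\cup B'})$ by more than $\tau$, so there are at most $2^k\log|\Y|/\tau$ steps.

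Call $\mathrm{Grow}(\emptyset)$. After each call $\mathrm{Grow}(B)$ with $|B|<k-1$, call $\mathrm{Grow}(B\cup\{i\})$ for every returned $i$. The number of calls and the size of the union of their outputs are bounded independently of $D$. By Lemma~\ref{lem:conc}, we may assume that all estimates are accurate to $\gamma/8$. Then \eqref{eq:deep} shows that $\mathrm{Grow}(B)$ contains a new parent whenever $B\subsetneq S$. By induction along one branch, the union contains $S$. The backward phase reduces it to $S$, as in Theorem~\ref{thm:main}.

(b) Let $B$ be a deep $(\kappa^*-1)$-trap, with laws $\mu_{w_0}$. If $\kappa^*=1$, take $B=\emptyset$ and uniform laws. Use the stationary environment that draws $X_S^{t-1}\sim\mu_{W_0^t}$ and independent uniform non-parents. It has constant overlap.

Let $D>k$. Fix the positions of $B$, and place the parents in $R=S\setminus B$ uniformly at random among the other positions. If $|U\cap R|<\kappa^*$, the chain rule gives $TE(U\mid\emptyset)=TE(U\cap B\mid\emptyset)$, a value that does not depend on the placement. Since $TE(T\mid A)=TE(T\cup A\mid\emptyset)-TE(A\mid\emptyset)$, every query has a default answer, which is correct unless $T\cup A$ contains $\kappa^*$ members of $R$. For a fixed query, this has probability at most $2^k(s/(D-k))^{\kappa^*}$.

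Fix the algorithm's randomness and run it on the default answers. Its queries and output are then independent of the placement, so that output equals $S$ with probability at most $1/2$. With $m$ queries, the true success probability is therefore at most $\frac12+m2^k(s/(D-k))^{\kappa^*}$, which proves the bound.
\end{proof}

\section{Typical classification mechanisms: additional proofs}\label{app:b}
Let $N=2^k$ and $d_r=\sum_{j\le r}\binom kj$. Let $V\subseteq\R^N$ be the space of polynomials of degree at most $r$ on $\{\pm1\}^k$, and let $\Pi$ be the orthogonal projection onto $V$. Norms and inner products use counting measure. With $\beta=d_r/N$, the Fourier expansion of $\Pi$ gives
\[
\Pi(x,x)=\beta,\qquad|\Pi(z,x)|\le\beta,\qquad\sum_x\Pi(z,x)^2=\beta .
\]

\begin{lemma}\label{lem:design}
Let $G$ contain each point of $\{\pm1\}^k$ independently with probability $p$. With probability at least $1-4N\exp(-pN/(1024d_r))$, there is a probability measure on $G$, with all weights in $[\frac2{3pN},\frac4{3pN}]$, whose marginals on any $r$ coordinates are uniform.
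\end{lemma}
\begin{proof}
Suppose that the variables $a_x$ are independent and centred, with $|a_x|\le1$ and $\E a_x^2\le p$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
\begin{equation}\label{eq:mgf}
\E\exp(t\|\Pi a\|_\infty)\le2N\exp(t^2p\beta)\qquad(0<t\le1/\beta).
\end{equation}
Define
\[
\Delta_1=\|\Pi(\mathbf 1_G-p)\|_\infty,\qquad
\Delta_2=\sup_{\phi\in V,\ \|\phi\|_1\le1}\Big|\sum_x(\mathbf 1_G(x)-p)|\phi(x)|\Big| .
\]
Let $\chi_x$ be independent fair signs. Inside the expectation of a convex increasing function, symmetrization replaces $\mathbf 1_G(x)-p$ by $\chi_x\mathbf 1_G(x)$ at the cost of a factor $2$. The contraction principle then replaces $|\phi(x)|$ by $\phi(x)$ at the cost of another factor $2$~\citep[Lemma 6.3 and Theorem 4.12]{lt}. Since $|\langle a,\phi\rangle|\le\|\Pi a\|_\infty\|\phi\|_1$ for $\phi\in V$, this gives
\[
\E e^{s\Delta_2}\le\E\exp\big(4s\|\Pi(\chi\mathbf 1_G)\|_\infty\big).
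\]
Take $s=1/(128\beta)$. By \eqref{eq:mgf} and Markov's inequality, for $j=1,2$,
\[
\Pr(\Delta_j>p/4)\le2N\exp(16s^2p\beta-sp/4)=2N\exp(-p/(1024\beta)).
\]
When $\Delta_1,\Delta_2\le p/4$, every $\phi\in V$ satisfies
\[
|\langle\mathbf 1_G-p,\phi\rangle|\le\frac p4\|\phi\|_1\le\frac13\sum_{x\in G}|\phi(x)| .
\]
By the Hahn--Banach theorem, there is $w:G\to[-\frac13,\frac13]$ with $\langle\mathbf 1_G-p,\phi\rangle=\sum_Gw\phi$ for all $\phi\in V$. The weights $(1-w)/(pN)$ on $G$ then integrate each $\phi\in V$ to its uniform average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The labelling depends on all coordinates except with probability at most $kQ^{-N/2}$. Since $\nu<1$, the noise channel is invertible, so $Y$ is independent of $W_T$ if and only if $g(W_S)$ is. We use the estimate $d_{\lfloor xk\rfloor}=2^{(h_2(x)+o(1))k}$ for fixed $x\in(0,1/2]$.

\emph{Lower bound on the order.}
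Let $r_-$ be the largest $r$ with $k^2Qd_r\le N$. Then $r_-\ge(\rho-o(1))k$. Apply Lemma~\ref{lem:design} to each class $g^{-1}(y)$, with $p=1/Q$ and $r=r_-$. The total failure probability is at most $4NQe^{-k^2/1024}\to0$.

Let $\mu$ be the average of the $Q$ resulting measures. Its weights lie in $[\frac2{3N},\frac4{3N}]$, so each coordinate takes each value with probability at least $1/3$ given the others. Under $\mu$, the label is uniform, and any $r_-$ coordinates are uniform given the label. Hence $\emptyset$ is an $r_-$-trap, and $\kappa>r_-$.

\emph{Upper bound when $Q\ge k^2$.}
Let $r$ be the least integer with $Qd_r\ge k^2N/2$. Then $r\le\lceil k/2\rceil$, and $r\le(\rho+o(1))k$. Let $x^0=(1,\dots,1)$, and let $x^i$ be its neighbour in direction $i$. Condition on their labels $y_0,\dots,y_k$. Except with probability $k/Q$, we have $y_i\ne y_0$ for all $i\ge1$. The other points with labels in $\{y_0,\dots,y_k\}$ can be coupled into a set $U$ that contains each point of the cube independently with probability $p=(k+1)/Q$.

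Let $v_x=\Pi(\cdot,x)$ and $F=\mathrm{span}\{v_x:x\in U\}$. We have $\sum_x\|\mathrm{Proj}_Fv_x\|_2^2=\dim F\le|U|$, and each $x$ with $v_x\in F$ contributes $\beta$ to this sum. The fraction of such points is thus at most $|U|/d_r$. By the symmetry of the cube,
\[
\Pr(v_{x^0}\in F)\le pN/d_r\le2(k+1)/k^2\to0 .
\]
If $v_{x^0}\notin F$, its component orthogonal to $F$ is a polynomial in $V$ that vanishes on $U$ and is positive at $x^0$. Multiply it by $\sum_ix_i-k+2$, which vanishes at $x^1,\dots,x^k$. The product $\phi$ has degree at most $r+1$, is positive at $x^0$, and vanishes at every other point with a label in $\{y_0,\dots,y_k\}$.

For $B\subsetneq S$, take the context $x_B^0$ and any $i\in S\setminus B$. The corresponding subcube contains $x^0$ and $x^i$. Every positive law on it therefore gives $\E[\phi\mid g=y_0]>0=\E[\phi\mid g=y_i]$. These expectations would be equal if the law hid all sets of size at most $r+1$. Hence $\kappa\le r+1$.

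\emph{Upper bound when $Q<k^2$.}
This can occur for arbitrarily large $k$ only if $\rho=1/2$. Take $r=\lceil k/2+k^{2/3}\rceil$. Only sets $B$ with $|R|>r$ can be traps. For such a $B$, fix any context. Its subcube has $N'\ge2^{k/2}$ points. By Hoeffding's inequality, the functions on it that are orthogonal to all polynomials of degree at most $r$ form a space of dimension $d'\le N'\exp(-2k^{1/3})$.

Let $G$ be the set of points of the subcube with label $1$. Suppose that a positive law $\mu'$ hides all sets of size at most $r$. Then $\mu'\cdot(\mathbf 1_G-\mu'(G))$ lies in that space. Unless $G$ is empty or the whole subcube, this function is positive on $G$ and negative elsewhere. Since $N'$ hyperplanes cut $\R^{d'}$ into at most $(N'+1)^{d'}$ regions, at most $(N'+1)^{d'}+2$ sets $G$ are possible. Each occurs with probability at most $(1-1/Q)^{N'}\le e^{-N'/k^2}$.

Because $d'\log(N'+1)=o(N'/k^2)$, the set $B$ is a trap with probability at most $e^{-N'/(2k^2)}$ for large $k$. A union bound over the $2^k$ choices of $B$ completes the proof of (a).

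\emph{Statistical queries.}
We follow the Fourier argument of \citet{blum}. Place the parents uniformly at random, draw them from $\mu$ independently at each time, and let the other features be independent fair signs. This environment has overlap $\varepsilon=2/3$.

Relative to the uniform law on $\{\pm1\}^D\times[Q]$, with expectation $\E_0$, the pair $(W,Y)$ has density $1+h(w_S,y)\le4Q/3$. Thus $\E_0h^2\le2Q$. For each $y$, the Fourier support of $h(\cdot,y)$ consists of sets $T\subseteq S$ with $|T|>r_-$. For a query $q$, let $\hat q_y$ be the Fourier transform of $q(\cdot,y)$. By Cauchy--Schwarz,
\[
(\E q-\E_0q)^2\le2Q\sum_{T\subseteq S,\ |T|>r_-}\frac1Q\sum_y\hat q_y(T)^2 .
\]
Since $\Pr(T\subseteq S)\le(k/D)^{|T|}$, Parseval's identity bounds the mean of the right side over $S$ by $2Q(k/D)^{r_-+1}$. So $\E_0q$ is a valid answer except with probability at most $2Q\sigma^{-2}(k/D)^{r_-+1}$.

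Let the oracle give this answer whenever it is valid. An algorithm that receives only such answers outputs $S$ with probability at most $1/2$. Success probability $2/3$ with $m$ queries therefore requires $2mQ\sigma^{-2}(k/D)^{r_-+1}\ge1/6$, which is (b).
\end{proof}

\end{document}
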